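\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\allowdisplaybreaks

\title{Hiding many solutions in model RB: Sharp thresholds for the expected number of solutions and for the instance distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many independent uniformly random solutions can be hidden in model RB with $n$ variables, domain size $d=n^\alpha$, arity $k$ and tightness $p$. We work below the satisfiability threshold, under the usual conditions $\alpha>1/k$ and $k\ge1/(1-p)$, and hide $L\le(1-p)d^k$ solutions with the standard generator. For an explicit quantity $\Delta$ of order $(n+d)d^{1-2k}\ln^2n$, the expected number of solutions is asymptotically unchanged if and only if $L\Delta\to0$. The total variation distance between forced and unforced instances is $2\Phi(L\sqrt\Delta/2)-1+o(1)$, where $\Phi$ is the standard normal distribution function. Both thresholds are polynomial in $n$, whereas earlier results treated one or two hidden solutions. The expectation is also preserved for polynomially many arbitrary hidden solutions, and our exponent for these is optimal at densities close to the satisfiability threshold.
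\end{abstract}

\section{Introduction}

Incomplete solvers for constraint satisfaction problems (CSPs) have to be tested on instances that are hard and known to be satisfiable. The usual way to obtain such instances is to choose some assignments first and then draw only constraints that they satisfy. This may bias the instance and make it easier. For random $k$-SAT the bias can be reduced by hiding a complementary pair \cite{ajm}. For many other CSPs, one solution can be planted quietly at suitable densities \cite{kz,ckm}. Juels and Peinado \cite{jp} hid a constant number of cliques in a random graph for cryptographic purposes. Ahmadi et al.\ \cite{ahmadi} recently planted fewer than $2^k$ solutions of arbitrary geometry in $k$-SAT, with guarantees against statistical query algorithms.

Model RB, introduced by Xu and Li \cite{xl00}, is a random CSP with growing domains whose satisfiability threshold is known exactly. Its forced version is a standard source of benchmarks \cite{xl06,xbhl}. Hiding one solution multiplies the expected number of solutions $\E[N]$ by $\E[N^2]/\E[N]^2$, and this factor tends to $1$ below the threshold \cite{xl00,xl06}. Liu, Xu and Zhou \cite{lxz} later weakened the conditions on the parameters for this second moment estimate. Xu and Zhang \cite{xz} studied the solution space with one hidden solution.

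The closest earlier work is that of Zhou \cite{zhou}, whose main theorem states that two hidden solutions also leave the expectation asymptotically unchanged. That paper asks for the maximum number of solutions that can be hidden while preserving the expected number of solutions, the distribution of this number, and the hardness of the instances. It also asks for a feasible way of handling the higher moments that arise.

In this paper we show that, for independent uniform hidden solutions and under the hypotheses of \cite{zhou}, there are two different thresholds. Among the values $L\le(1-p)d^k$, for which the generator is always defined, the expected number of solutions is preserved exactly when
\[
L=o\left(\frac{d^{2k-1}}{(n+d)\ln^2n}\right).
\]
The distribution of the whole instance is preserved exactly when $L$ is of smaller order than the square root of this quantity. In the latter range, every algorithm has asymptotically the same success probability on forced and unforced instances. We find the limiting behaviour in both critical windows.

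We also treat arbitrary hidden solutions. Polynomially many of them preserve the expectation, and near the satisfiability threshold we find the best exponent. Here it matters whether one runs the generator or conditions an unforced instance on having the given solutions. For conditioning on a fixed number of arbitrary solutions, we find the exact density up to which the expectation is preserved. This density can be below the satisfiability threshold already for two solutions, so the conditional form of the theorem of \cite{zhou} needs a restriction.

Our proofs for random hidden solutions compute no higher moments of $N$. We hide the solutions one at a time. The probability that a fixed assignment satisfies a random constraint is then a martingale, which gives the first threshold. For the second, we approximate the likelihood ratio of each step by a single quadratic statistic. This is a quantitative form of the hybrid argument, which was applied to several planted cliques in \cite{kvwx}. We combine it with an orthogonal expansion in the style of Janson \cite{janson} and with Le Cam's contiguity arguments (see \cite{vdv}).

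Section \ref{sec:results} gives the definitions and statements. Sections \ref{sec:exp} and \ref{sec:tv} prove the two thresholds, and Section \ref{sec:arb} deals with arbitrary hidden solutions. We end with an application to independent sets and some open questions.

\section{Model RB and Main results}\label{sec:results}

\subsection{Model RB}

Fix an integer $k\ge2$ and constants $\alpha,r>0$ and $0<p<1$. Put
\[
d=n^\alpha,\qquad m=rn\ln n,\qquad D=d^k,\qquad q=1-p,\qquad \beta=p/q .
\]
As usual, $d$, $m$ and $qD$ are treated as integers. An assignment is an element $\omega\in[d]^n$, and $\omega_e$ is its restriction to $e\subseteq[n]$. An unforced instance has $m$ independent constraints $(e_a,R_a)$:
\begin{itemize}
\item the scope $e_a$ is a uniform $k$-subset of $[n]$;
\item the relation $R_a$ is a uniform subset of $[d]^{e_a}$ of size $qD$.
\end{itemize}
An assignment $\omega$ is a solution if $\omega_{e_a}\in R_a$ for all $a$. The number $N$ of solutions has mean
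\[
\E[N]=d^nq^m=n^{(\alpha-\rho)n},\qquad\text{where }\rho=r\ln(1/q).
\]
\emph{Throughout the paper we assume, as in \cite{zhou}, that}
\begin{equation}\label{eq:hyp}
\alpha>1/k,\qquad k\ge1/q,\qquad r<r_c=\alpha/\ln(1/q).
\end{equation}
Under the first two conditions, $r_c$ is the satisfiability threshold \cite{xl00}. The third condition says that $\rho<\alpha$.

\medskip
\noindent\textbf{\emph{Forced instances.}} Let $H$ be a set of at most $qD$ assignments. Write $H_e=\{\sigma_e:\sigma\in H\}$ and $t_e=|H_e|$. The generator of \cite{xl06,xbhl,zhou}, applied to $H$, draws $m$ constraints independently as follows:
\begin{itemize}
\item the scope $e_a$ is a uniform $k$-subset of $[n]$;
\item the relation $R_a$ is uniform among the $qD$-subsets of $[d]^{e_a}$ that contain $H_{e_a}$.
\end{itemize}
We denote the law of the instance by $\PP_H$. If $H=\{\sigma_1,\dots,\sigma_L\}$ with the $\sigma_l$ independent and uniform, the law averaged over $H$ is denoted by $\PP_L$. Thus $\PP_0$ is the unforced law. The corresponding expectations are $\E_H$ and $\E_L$, and $\E[N]$ always means $\E_0[N]$.

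\subsection{Main results}

The number $L$ may depend on $n$. Define
\begin{equation}\label{eq:Delta}
\Delta=\left(\frac{\beta rk\ln n}{2d^k}\right)^2\left(2nd+(k-1)^2d^2\right).
\end{equation}
By \eqref{eq:hyp}, $\Delta$ tends to zero polynomially fast.

\begin{theorem}\label{thm:exp}
Assume \eqref{eq:hyp} and $1\le L\le qD$. Then
\[
\lim_{n\to\infty}\frac{\E_L[N]}{\E[N]}=1\qquad\text{if and only if}\qquad L\Delta\to0 .
\]
More precisely, $\ln(\E_L[N]/\E[N])=\Theta(L\Delta)+o(1)$, and if $L=o(D)$ then
\[
\ln\frac{\E_L[N]}{\E[N]}=(1+o(1))L\Delta+o(1).
\]
\end{theorem}

If $k\ge3$ and $\alpha>1/(k-1)$, then $D\Delta\to0$. In that case the expectation is preserved even when there are as many hidden solutions as allowed tuples in a constraint. The instance distribution changes much earlier.

\begin{theorem}\label{thm:tv}
Assume \eqref{eq:hyp} and $1\le L\le qD$. Let $\Phi$ be the standard normal distribution function. Then
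\[
d_{\rm TV}(\PP_L,\PP_0)=2\Phi\left(\frac{L\sqrt\Delta}{2}\right)-1+o(1).
\]
If $L\sqrt\Delta\to\infty$, a polynomial-time test distinguishes $\PP_L$ from $\PP_0$ with error probability $o(1)$.
\end{theorem}

So for $\Delta^{-1/2}\ll L\ll\Delta^{-1}$ and $L\le qD$, the two laws are asymptotically singular although their expected numbers of solutions agree. For example, when $k=2$ and $\alpha=0.8$, the two thresholds have orders $n^{0.7}/\ln n$ and $n^{1.4}/\ln^2n$. The proof of Theorem \ref{thm:tv} has two further consequences.

\begin{corollary}\label{cor:clt}
Assume \eqref{eq:hyp} and $L\sqrt\Delta\to c\in[0,\infty)$. Under $\PP_L$, the variable $\Delta^{-1/2}(N/\E[N]-1)$ converges in distribution to a normal variable with mean $c$ and variance $1$.
\end{corollary}

\begin{corollary}\label{cor:hard}
Assume \eqref{eq:hyp}. Fix any randomized algorithm and any time bound, and let $\pi_L$ be the probability that it solves an instance drawn from $\PP_L$ within that bound. If $L=o(\Delta^{-1/2})$, then $\pi_L-\pi_0\to0$. If $L=O(\Delta^{-1/2})$, then $\pi_L\to0$ if and only if $\pi_0\to0$.
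\end{corollary}

Next we allow the hidden solutions to be arbitrary. Let
\[
\lambda^*=\min\left\{k(\alpha-\rho),\ \alpha-\Big(1-\frac1k\Big)\rho,\ \alpha-\frac1k\right\}>0 .
\]

\begin{theorem}\label{thm:arb}
Assume \eqref{eq:hyp}, and let $\lambda>0$ be a constant.
\begin{itemize}
\item[(i)] If $\lambda<\lambda^*$, then $\E_H[N]/\E[N]\to1$ uniformly over all $H$ with $|H|\le n^\lambda$.
\item[(ii)] If $\lambda>k(\alpha-\rho)$, then there are sets $H$ with $|H|\le\min\{n^\lambda,qD\}$ and $\E_H[N]/\E[N]\to\infty$.
\end{itemize}
In particular, the optimal exponent is $k\alpha(1-r/r_c)$ whenever
\[
\max\left\{1-\frac1{k^2-k+1},\ 1-\frac1k+\frac1{k^2\alpha}\right\}\le\frac r{r_c}<1 .
\]
\end{theorem}

Zhou describes the generator above, but the calculation in \cite{zhou} conditions an unforced instance on two given assignments being solutions. Conditioning differs from the generator because it favours scopes on which the hidden solutions agree. For a fixed integer $L\ge2$, put
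\[
\psi_L(s)=\frac{\beta s^k}{s^k+q^{L-1}(1-s^k)},\qquad r_L=\inf_{0<s\le1}\frac{\alpha s}{\ln(1+\psi_L(s))} .
\]

\begin{theorem}\label{thm:cond}
Assume \eqref{eq:hyp} and fix $L\ge2$. Let $\mathcal S_H$ be the event that all members of $H$ are solutions. If $r<r_L$, then $\E_0[N\mid\mathcal S_H]/\E[N]\to1$ uniformly over all $H$ with $|H|=L$. If $r>r_L$, this ratio tends to infinity for some sets $H$ with $|H|=L$.
\end{theorem}

For $k=2$ and $p=1/2$ we have $\psi_2(3/4)=18/25$, so $r_2\le0.75\alpha/\ln1.72<0.96\,r_c$. Hence Theorem 1 of \cite{zhou}, read as a statement about conditioning, does not hold for every pair of assignments and every $r<r_c$. (In the notation of that paper, the large contribution comes from $s_1=s_2=s=s_0$.) Read as a statement about the generator, it is the case $|H|=2$ of Theorem \ref{thm:arb}(i).

\section{Proof of Theorem \ref{thm:exp}}\label{sec:exp}

The letter $C$ denotes constants independent of $n$ and $L$. A quantity is \emph{negligible} if it is $O(n^{-K})$ for every constant $K$. We write $\E_\omega$ and $\E_e$ for averages over a uniform assignment and a uniform scope. A uniform scope lies in a given set of $sn$ variables with probability at most $s^k$.

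The second derivative of $\ln(1+\beta s^k)$ has the sign of $k-1-\beta s^k$. Since $k\ge1/q=1+\beta$, this function is convex on $[0,1]$, and so
\begin{equation}\label{eq:convex}
r\ln(1+\beta s^k)\le\rho s\qquad(0\le s\le1).
\end{equation}
This is our only use of the condition $k\ge1/q$.

Let $h_j$ be the probability that two independent uniform scopes share exactly $j$ variables. Then $h_1\sim k^2/n$, $h_2\sim k^2(k-1)^2/(2n^2)$ and $h_j=O(n^{-j})$. Therefore
\begin{equation}\label{eq:hj}
\frac{\beta^2m^2}{D^2}(h_1d+h_2d^2)=(2+o(1))\Delta,\qquad \frac{m^2}{D^2}\sum_{3\le j\le k}h_jd^j=o(1/D).
\end{equation}
From \eqref{eq:hyp} and \eqref{eq:Delta} we also have
\begin{equation}\label{eq:orders}
m=o(D),\qquad D\Delta=o(m),\qquad \sqrt n=O(D\sqrt\Delta),\qquad (d^{1-k}\ln n)^2=O(\Delta).
\end{equation}

Define
\[
Y_e(H,\omega)=1-\frac{D\,\one\{\omega_e\notin H_e\}}{D-t_e},\qquad Y(H,\omega)=\E_eY_e(H,\omega).
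\]
A forced constraint with scope $e$ forbids a uniform $pD$-subset of the complement of $H_e$. So $\omega$ satisfies it with probability $1-p(1-Y_e)=q(1+\beta Y_e)$, and
\begin{equation}\label{eq:ratio}
\frac{\E_H[N]}{\E[N]}=\E_\omega\big(1+\beta Y(H,\omega)\big)^m\ge1 .
\end{equation}
The inequality is Jensen's, since $\E_\omega Y_e=0$ and $1+\beta Y\ge0$. Note also that
\begin{equation}\label{eq:Ybounds}
-\frac{t_e}{D-t_e}\le Y_e(H,\omega)\le\one\{\omega_e\in H_e\}.
\end{equation}

We need two propositions. The first is a version of the overlap estimate behind the second moment calculation of \cite{xl00}.

\begin{proposition}\label{prop:tail}
Let $\gamma,\delta$ be constants with $1/k<\delta<\min\{\gamma,1\}$. Let $\psi$ be continuous on $[0,1]$ with $0\le\psi(s)\le C_0s^k$, and let $\eta_n\to0$. Suppose that $sn$ is binomial with $n$ trials and success probability at most $n^{-\gamma}$, and put $V=(1+(1+\eta_n)\psi(s))^m$. Then there is a constant $s_0\in(0,1]$ such that
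\[
\E[V;\,n^{-\delta}<s\le s_0]\ \text{ is negligible},\qquad \E[V;\,s\le s_0]\le1+o(1).
\]
If $r\ln(1+\psi(s))<\gamma s$ for all $s\in(0,1]$, one can take $s_0=1$.
\end{proposition}

\begin{proof}
If $s\le n^{-\delta}$, then $V=1+o(1)$ because $k\delta>1$. Choose $s_0$ with $2C_0rs_0^{k-1}<(\gamma-\delta)/2$. For $n^{1-\delta}<j\le s_0n$, the event $sn=j$ has probability at most $\binom njn^{-\gamma j}\le3^jn^{-(\gamma-\delta)j}$. On this event $V\le n^{(\gamma-\delta)j/2}$. The sum over these $j$ is negligible.

Under the last hypothesis, compactness gives $c>0$ such that $V\le n^{(\gamma s-c)n}$ for $s\in[s_0,1]$ and large $n$. These values of $s$ contribute at most $2^nn^{-cn}$.
\end{proof}

For this section and the next, fix $\delta$ with $1/k<\delta<\min\{\alpha,1\}$ and put $\varepsilon=mn^{-k\delta}$. Then $\varepsilon$ tends to zero polynomially fast, and $m/D\le\varepsilon$. Two assignments that agree on $sn$ variables are \emph{far} if $s\le n^{-\delta}$, and \emph{near} otherwise. If one of them is uniform and independent of the other, then \eqref{eq:convex} and Proposition \ref{prop:tail} show that
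\begin{equation}\label{eq:near}
\E\big[(1+(\beta+o(1))s^k)^m;\,\text{near}\big]\ \text{ is negligible}.
\end{equation}
In particular, the probability of being near is negligible.

The second proposition describes the effect of hiding one more solution. Let $H^l=\{\sigma_1,\dots,\sigma_l\}$, let $\cF_l$ be the $\sigma$-field generated by $\sigma_1,\dots,\sigma_l$, and for $1\le l\le qD$ put
\[
\xi_{l,e}(\omega)=Y_e(H^l,\omega)-Y_e(H^{l-1},\omega),\qquad
w_{l,e}(\omega)=\frac{D\,\one\{\omega_e\notin H^{l-1}_e\}}{D-|H^{l-1}_e|-1}.
\]
Since $|H_e^{l-1}|\le l-1$,
\begin{equation}\label{eq:w}
\one\{\omega_e\notin H^{l-1}_e\}\le w_{l,e}\le(1-l/D)^{-1}\le1/p .
\end{equation}

\begin{proposition}\label{prop:mart}
For every fixed $\omega$,
\[
\E[\xi_{l,e}\mid\cF_{l-1}]=0,\qquad -C/D\le\xi_{l,e}\le C\,\one\{(\sigma_l)_e=\omega_e\}.
\]
Moreover, $\E[\xi_{l,e}\xi_{l,e'}\mid\cF_{l-1}]$ is zero if $e\cap e'=\emptyset$, and equals
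\[
(1+O(1/d))\,w_{l,e}w_{l,e'}\,d^j/D^2\qquad\text{if }|e\cap e'|=j\ge1 .
\]
\end{proposition}

\begin{proof}
Write $H=H^{l-1}$ and $\sigma=\sigma_l$. If $\omega_e\in H_e$, then $\xi_{l,e}=0$. Otherwise $\xi_{l,e}$ equals $0$ when $\sigma_e\in H_e$, equals $D/(D-t_e)$ when $\sigma_e=\omega_e$, and equals $-D/((D-t_e)(D-t_e-1))$ in the remaining case. Thus
\[
\xi_{l,e}=w_{l,e}\left(\one\{\sigma_e=\omega_e\}-\frac{\one\{\sigma_e\notin H_e\}}{D-t_e}\right).
\]
Both terms in the bracket have conditional mean $1/D$, and the first two claims follow. The brackets for disjoint scopes are conditionally independent. If $|e\cap e'|=j\ge1$, the product of the two first terms has mean $d^{j-2k}$, and each of the other three products has mean $O(D^{-2})$.
\end{proof}

Let $\Gamma_L=\E_L[N]/\E[N]$. Fix an assignment $\omega$, and put
\[
X_l=\beta m\,\E_e\xi_{l,e}(\omega),\qquad S_l=X_1+\dots+X_l=\beta m\,Y(H^l,\omega).
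\]
The law of $H^L$ is invariant under permutations of the values of each variable. Hence \eqref{eq:ratio} gives
\[
\Gamma_L=\E\big[(1+S_L/m)^m\big] .
\]
Since $(S_l)$ is a martingale, convexity shows that $\Gamma_L$ is nondecreasing in $L$.

Suppose that $\sigma_l$ agrees with $\omega$ on $s_ln$ variables. Then $-Cm/D\le X_l\le Cms_l^k$. So $|X_l|\le Cm$ always, and $|X_l|\le C\varepsilon$ if $\sigma_l$ is far from $\omega$. By Proposition \ref{prop:mart},
\begin{equation}\label{eq:v}
v_l:=\E[X_l^2\mid\cF_{l-1}]=(1+O(1/d))\frac{\beta^2m^2}{D^2}\sum_{j=1}^kh_jd^j\,\bar w_{l,j},
\end{equation}
where $\bar w_{l,j}$ is the average of $w_{l,e}w_{l,e'}$ over the pairs with $|e\cap e'|=j$. By \eqref{eq:hj} and \eqref{eq:w}, there is a deterministic $\bar v$ such that
\begin{equation}\label{eq:vbar}
v_l\le\bar v\quad(1\le l\le L),\qquad L\bar v=(2+o(1))(1-L/D)^{-2}L\Delta+o(1).
\end{equation}

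\begin{lemma}\label{lem:upper}
For $L\le qD$ we have $\ln\Gamma_L\le(1+o(1))(1-L/D)^{-2}L\Delta+o(1)$.
\end{lemma}

\begin{lemma}\label{lem:lower}
For $L\le qD/8$ we have $\ln\Gamma_L\ge(1-4L/D-o(1))L\Delta-o(1)$.
\end{lemma}

For $L>qD/8$ we have $\Gamma_L\ge\Gamma_{\lfloor qD/8\rfloor}$. Thus the two lemmas imply Theorem \ref{thm:exp}.

\subsection{Proof of Lemma \ref{lem:upper}}

Let $\mathcal B_b$ be the event that $\sigma_1,\dots,\sigma_b$ are near $\omega$ and $\sigma_{b+1},\dots,\sigma_L$ are far from it. Since $S_L$ does not depend on the order of the hidden solutions,
\[
\Gamma_L=\sum_{b=0}^L\binom Lb\E\big[(1+S_L/m)^m;\,\mathcal B_b\big].
\]
Put $K_b=\prod_{l\le b}(1+\beta s_l^k)\ge1$. By \eqref{eq:Ybounds}, we have $1+S_b/m\le1+\beta\sum_{l\le b}s_l^k\le K_b$. Consequently,
\[
(1+S_L/m)^m\le K_b^m\prod_{l=b+1}^L\exp(X_l/K_b).
\]

For $x=O(\varepsilon)$ we have $\exp(x)\le1+x+(\frac12+C\varepsilon)x^2$, and the right side is positive for every real $x$. As $K_b$ is $\cF_b$-measurable, it follows that for $l>b$,
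\[
\E\big[\exp(X_l/K_b)\one\{\sigma_l\text{ is far}\}\mid\cF_{l-1}\big]\le1+(\tfrac12+C\varepsilon)\bar v .
\]
We integrate out $\sigma_L,\dots,\sigma_{b+1}$ in this order. Each of the first $b$ solutions then contributes an independent factor $\eta=\E[(1+\beta s_1^k)^m;\,\text{near}]$. Summing over $b$ gives
\[
\Gamma_L\le(1+\eta)^L\exp\big((\tfrac12+C\varepsilon)L\bar v\big).
\]
By \eqref{eq:near}, $L\eta\to0$. The lemma now follows from \eqref{eq:vbar}. \qed

\subsection{Proof of Lemma \ref{lem:lower}}

For large $n$ we have $X_l>-1$, so $M=\prod_{l\le L}(1+X_l)$ is positive and has mean $1$. Let $\mathbf Q$ be the probability measure with density $M$. Under $\mathbf Q$, the conditional density of $\sigma_l$ given $\cF_{l-1}$ is $1+X_l$.

Since $L\le qD/8$, \eqref{eq:Ybounds} gives $S_L/m\ge-1/2$. We use the inequalities $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$ and $\ln(1+x)\le x-x^2/2+x^3/3$ for $x>-1$. By Jensen's inequality,
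\begin{equation}\label{eq:jensen}
\ln\Gamma_L=\ln\E_{\mathbf Q}\frac{(1+S_L/m)^m}{M}\ge\sum_{l=1}^L\E_{\mathbf Q}\left[\frac{X_l^2}2-\frac{X_l^3}3\right]-\frac{\E_{\mathbf Q}[S_L^2]}m .
\end{equation}

We have $\E_{\mathbf Q}[X_l\mid\cF_{l-1}]=v_l$. Separating the far and near cases gives, up to negligible additive errors,
\[
\E_{\mathbf Q}[X_l^2\mid\cF_{l-1}]=(1+O(\varepsilon))v_l,\qquad \E_{\mathbf Q}[|X_l|^3\mid\cF_{l-1}]=O(\varepsilon)v_l .
\]
In the same way, $\mathbf Q((\sigma_l)_e=\omega_e)\le2/D$ for each $e$. By \eqref{eq:w} and a union bound, $\E_{\mathbf Q}[w_{l,e}w_{l,e'}]\ge1-4L/D$. So, by \eqref{eq:hj} and \eqref{eq:v}, the sum in \eqref{eq:jensen} is at least $(1-4L/D-o(1))L\Delta-o(1)$.

Finally, the variables $X_l-v_l$ are martingale differences under $\mathbf Q$. Hence
\[
\E_{\mathbf Q}[S_L^2]\le2(L\bar v)^2+2\sum_{l\le L}\E_{\mathbf Q}[X_l^2]=O\big((1+L\Delta)^2\big).
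\]
By \eqref{eq:orders}, $1+L\Delta=o(m)$. So the last term of \eqref{eq:jensen} is $o(1+L\Delta)$, which proves the lemma. \qed

\section{Proof of Theorem \ref{thm:tv}}\label{sec:tv}

For functions on $[d]^n$, write $\langle f,g\rangle=\E_\omega[f(\omega)g(\omega)]$ and $\|f\|^2=\langle f,f\rangle$. The statistic we use is
\[
Z=\sum_{a<b}\langle f_a,f_b\rangle,\qquad f_a(\omega)=\frac{\one\{\omega_{e_a}\in R_a\}}q-1 .
\]
Each term involves at most $2k$ variables, so $Z$ is computable in polynomial time.

The sequence of scopes $G=(e_1,\dots,e_m)$ is independent of the hidden solutions, and has the same law under every $\PP_l$. Fix an integer $J\ge4$ with $\varepsilon^{J-1}=o(\Delta)$. A \emph{$j$-pair} is a pair $a<b$ with $|e_a\cap e_b|=j$, and $M_j$ is the number of $j$-pairs. We call $G$, and any instance with these scopes, \emph{regular} if:
\begin{itemize}
\item[(G1)] every variable lies in at most $\ln^2n$ scopes;
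\item[(G2)] for $2\le j\le J$, any $j$ of the scopes cover at least $(k-1)j$ variables;
\item[(G3)] for $j=1,2$, the ratio $M_j/\big(\binom m2h_j\big)$ is within $(\ln n)^{-1/2}$ of $1$.
\end{itemize}

These conditions hold with probability $1-o(1)$. For (G1), the degrees are binomial with mean $kr\ln n$. For (G2), the expected number of $j$-sets of constraints whose scopes cover exactly $v$ variables is
\begin{equation}\label{eq:count}
O(m^jn^{v-kj})=O(n^{v-(k-1)j}\ln^jn).
\end{equation}
For (G3), the events $|e_a\cap e_b|=j$ are pairwise independent and $\binom m2h_j=\Omega(\ln^2n)$, so Chebyshev's inequality applies.

By (G2), a regular $G$ has no $j$-pair with $j\ge3$. Also, distinct $2$-pairs cover disjoint sets of variables. Otherwise three scopes would cover at most $3k-4$ variables, or four would cover at most $4k-5$. By (G3) and \eqref{eq:hj},
\begin{equation}\label{eq:pairs}
\beta^2(M_1d+M_2d^2)/D^2=(1+o(1))\Delta .
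\end{equation}

Now hide $H=H^l$. Expectations $\E_l$ refer to the joint law of $H$ and the instance. Put
\[
u_a=\E_l[f_a\mid G,H]=\beta Y_{e_a}(H,\cdot),\qquad g_a=f_a-u_a .
\]
Then $Z=T_0+T_1+T_2$, where
\[
T_0=\sum_{a<b}\langle u_a,u_b\rangle,\qquad T_1=\sum_{a\ne b}\langle u_a,g_b\rangle,\qquad T_2=\sum_{a<b}\langle g_a,g_b\rangle .
\]
The functions $u_a$ and $g_a$ depend only on $\omega_{e_a}$ and have average zero over $\omega$. So only pairs of intersecting scopes contribute to these sums.

\begin{lemma}\label{lem:Z}
The following hold uniformly over regular $G$ and $0\le l\le qD$.
\begin{itemize}
\item[(i)] $\E_l[T_0\mid G]=\Theta(l\Delta)$, and $\E_l[T_0\mid G]=(1+O(l/D)+o(1))l\Delta$.
\item[(ii)] $\mathrm{Var}_l(T_0\mid G)\le o(1)\,(l\Delta)^2$.
\item[(iii)] $\E_l[T_1^2\mid G]\le o(1)\,l\Delta^{3/2}$.
\item[(iv)] Given $G$, the terms of $T_2$ are orthogonal, and $\E_l[T_2^2\mid G]=O(\Delta)$.
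\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:step}
For each constant $K$, uniformly over $0\le l\le K\Delta^{-1/2}$,
\[
\sum_{I\text{ regular}}\big|\PP_{l+1}(I)-(1+Z(I)-l\Delta)\PP_l(I)\big|=o(\sqrt\Delta).
\]
\end{lemma}

\subsection{Proof of Lemma \ref{lem:Z}}

All expectations in this proof are conditional on $G$. For a $j$-pair with $j\ge1$, Proposition \ref{prop:mart} and the orthogonality of martingale differences give
\[
\E\langle u_a,u_b\rangle=(1+O(1/d))\frac{\beta^2d^j}{D^2}\sum_{i=1}^l\E\langle w_{i,e_a},w_{i,e_b}\rangle .
\]
By \eqref{eq:w}, each summand lies between $(1-2/D)^l$ and $(1-l/D)^{-2}$. Together with \eqref{eq:pairs}, this proves (i).

For $B\subseteq[n]$, let $\Pi_B$ be the operator that averages over the coordinates outside $B$. Suppose that $B\subseteq e_a$ and $|B|=j\ge1$. By Proposition \ref{prop:mart},
\[
|\Pi_B\xi_{i,e_a}(\omega)|\le C\big(d^{j-k}\one\{\omega_B=(\sigma_i)_B\}+1/D\big).
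\]
Hence $U_i=\beta\,\Pi_BY_{e_a}(H^i,\cdot)$ is a martingale in a Euclidean space. It starts at $0$, and its increments have squared norm at most $\theta=Cd^j/D^2$. Expanding the norms gives $\E\|U_i\|^2\le i\theta$ and
\[
\E\|U_{i+1}\|^4\le\E\|U_i\|^4+10\theta\,\E\|U_i\|^2+2\theta^2 .
\]
Therefore
\begin{equation}\label{eq:proj}
\E\|\Pi_Bu_a\|^2\le Cld^j/D^2,\qquad \E\|\Pi_Bu_a\|^4\le C(ld^j/D^2)^2 .
\end{equation}

With $B=e_a\cap e_b$ we have $\langle u_a,u_b\rangle=\langle\Pi_Bu_a,\Pi_Bu_b\rangle$. So $\E\langle u_a,u_b\rangle^2\le C(ld^j/D^2)^2$ for a $j$-pair. Terms of $T_0$ that involve disjoint sets of variables are independent. By (G1), each $1$-pair shares variables with $O(\ln^4n)$ other $1$-pairs, while the terms of the $2$-pairs are independent of one another. Thus
\[
\mathrm{Var}(T_0)\le CM_1\ln^4n\left(\frac{ld}{D^2}\right)^2+CM_2\left(\frac{ld^2}{D^2}\right)^2\le C\left(\frac{\ln^4n}{M_1}+\frac1{M_2}\right)(l\Delta)^2 .
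\]
Since $M_1=\Theta(n\ln^2n)$ and $M_2=\Theta(\ln^2n)$, this proves (ii).

Given $G$ and $H$, the functions $g_a$ are independent and centred. Write $e=e_a$. The set $R_a\setminus H_e$ is a uniform subset of the complement of $H_e$ of relative size $q_e=(qD-t_e)/(D-t_e)$. Consequently,
\begin{equation}\label{eq:cov}
\E[g_a(\omega)g_a(\omega')\mid G,H]=\frac{q_e(1-q_e)}{q^2}\,\one\{\omega_e,\omega'_e\notin H_e\}
\left(\one\{\omega_e=\omega'_e\}-\frac{\one\{\omega_e\ne\omega'_e\}}{D-t_e-1}\right).
\end{equation}
The absolute value of this is at most $C(\one\{\omega_e=\omega'_e\}+1/D)$. It follows that $\E[\langle\phi,g_a\rangle^2\mid G,H]\le C\|\phi\|^2/D$ for every function $\phi$ of $\omega_{e_a}$ determined by $G$ and $H$.

Now $T_1=\sum_b\langle\phi_b,g_b\rangle$, where $\phi_b=\sum_{a\ne b}\Pi_{e_a\cap e_b}u_a$ has at most $k\ln^2n$ nonzero terms. By Cauchy--Schwarz, \eqref{eq:proj} and \eqref{eq:pairs},
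\[
\E[T_1^2]\le\frac CD\sum_b\E\|\phi_b\|^2\le\frac{C\ln^2n}D\,l\Delta .
\]
This gives (iii), because $\sqrt n=O(D\sqrt\Delta)$.

In the product of two distinct terms of $T_2$, some $g_a$ occurs exactly once. So the terms are orthogonal. For a $j$-pair, \eqref{eq:cov} gives
\[
\E\langle g_a,g_b\rangle^2\le C\,\E_{\omega,\omega'}\Big[\big(\one\{\omega_{e_a}=\omega'_{e_a}\}+\tfrac1D\big)\big(\one\{\omega_{e_b}=\omega'_{e_b}\}+\tfrac1D\big)\Big]\le\frac{Cd^j}{D^2}.
\]
Summing over intersecting pairs with \eqref{eq:pairs} proves (iv). \qed

\subsection{Proof of Lemma \ref{lem:step}}

By \eqref{eq:orders} we have $l=o(D)$, so $q_e=q+o(1)$ uniformly. Put $\hat g_a=(q/q_{e_a})g_a$.

Suppose that $\omega$ is added to $H$, and write $e=e_a$. The density of the new law of $R_a$ with respect to the old one is $1$ if $\omega_e\in H_e$, and is $\one\{\omega_e\in R_a\}/q_e$ otherwise. In both cases it equals $1+\hat g_a(\omega)$. Hence the density of $\E_\omega\PP_{H\cup\{\omega\}}$ with respect to $\PP_H$ is
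\[
\Lambda=\E_\omega\prod_{a=1}^m(1+\hat g_a(\omega))=\sum_{F\subseteq[m]}\Lambda_F,\qquad \Lambda_F=\E_\omega\prod_{a\in F}\hat g_a(\omega).
\]
After averaging over $H$, the lemma will follow from
\begin{equation}\label{eq:goal}
\E_l\big[\,|\Lambda-1-Z+l\Delta|;\,G\text{ regular}\big]=o(\sqrt\Delta).
\end{equation}

\textbf{Step 1. The terms with $|F|\le2$.} We have $\Lambda_\emptyset=1$ and $\Lambda_{\{a\}}=0$. Also $\Lambda_{\{a,b\}}=(1+o(1))\langle g_a,g_b\rangle$, with a factor determined by $G$ and $H$. The $\Lambda_F$ are orthogonal given $G$ and $H$. So, by Lemma \ref{lem:Z}(iv), $\sum_{|F|=2}\Lambda_F-T_2$ has $L^2$ norm $o(\sqrt\Delta)$ for regular $G$. By parts (i)--(iii), so does $Z-l\Delta-T_2=(T_0-l\Delta)+T_1$. It remains to prove that
\begin{equation}\label{eq:high}
\sum_{|F|\ge3}\E_l[\Lambda_F^2;\,G\text{ regular}]=o(\Delta).
\end{equation}

\textbf{Step 2. A bound averaged over all scopes.} Fix $H$. Let $\kappa_e(\omega,\omega')$ be the covariance of $\hat g_a(\omega)$ and $\hat g_a(\omega')$ when $e_a=e$, and let $\kappa=\E_e\kappa_e$. By \eqref{eq:cov},
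\begin{equation}\label{eq:kappa}
|\kappa_e|\le(\beta+o(1))\big(\one\{\omega_e=\omega'_e\}+2/D\big),\qquad |\kappa|\le(\beta+o(1))(s^k+2/D),
\end{equation}
where $\omega$ and $\omega'$ agree on $sn$ variables. Independence of the constraints gives
\[
\E_l[\Lambda_F^2\mid G,H]=\E_{\omega,\omega'}\prod_{a\in F}\kappa_{e_a},\qquad \E_l[\Lambda_F^2\mid H]=\E_{\omega,\omega'}\big[\kappa^{|F|}\big].
\]
For fixed $j\ge2$, the inequality $\binom m{j+i}\le m^j\binom mi$ therefore yields
\begin{equation}\label{eq:tailF}
\sum_{|F|\ge j}\E_l[\Lambda_F^2\mid H]\le\E_{\omega,\omega'}\big[(m|\kappa|)^j(1+|\kappa|)^m\big]\le C\varepsilon^{j-2}m^2\,\E_{\omega,\omega'}[\kappa^2]+o(\Delta).
\end{equation}
In the last step we used $m|\kappa|=O(\varepsilon)$ for far pairs, and \eqref{eq:near} with $m/D\to0$ for near pairs.

Each $\kappa_e$ has average zero, and $\kappa_e,\kappa_{e'}$ are independent when $e\cap e'=\emptyset$. So \eqref{eq:kappa} gives
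\begin{equation}\label{eq:kappa2}
m^2\,\E_{\omega,\omega'}[\kappa^2]\le\frac{Cm^2}{D^2}\sum_{i=1}^kh_id^i .
\end{equation}
If $\alpha\le1$, then $h_id^i=O(d/n)$ for all $i\ge1$, and the right side is $O(\Delta)$. In this case \eqref{eq:tailF} with $j=3$ proves \eqref{eq:high}.

\textbf{Step 3. The case $\alpha>1$.} By \eqref{eq:hj}, the right side of \eqref{eq:kappa2} is $o(1)$. So \eqref{eq:tailF} with $j=J+1$ shows that the sets with $|F|>J$ contribute $o(\Delta)$.

Suppose that $3\le|F|\le J$ and that the scopes in $F$ cover $v$ variables. Expand the product of the bounds \eqref{eq:kappa}. Replacing an indicator by $2/D$ frees at most $k$ variables and costs a factor $2d^{-k}$. Hence every term has mean $O(d^{-v})$, and $\E_l[\Lambda_F^2\mid G,H]\le Cd^{-v}$. For regular $G$ we have $v\ge(k-1)|F|$. By \eqref{eq:count} and $d\ge n$, these sets contribute at most
\[
C\sum_{j=3}^J\ \sum_{v=(k-1)j}^{kj}\Big(\frac nd\Big)^vn^{-(k-1)j}\ln^jn\le C\sum_{j=3}^J(d^{1-k}\ln n)^j=o(\Delta),
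\]
where the last step uses \eqref{eq:orders}. This proves \eqref{eq:high}, and hence \eqref{eq:goal}. \qed

\subsection{Proofs of Theorem \ref{thm:tv} and Corollaries \ref{cor:clt} and \ref{cor:hard}}

By passing to subsequences, we may assume that $L\sqrt\Delta\to c\in[0,\infty]$. Put $W=Z/\sqrt\Delta$. By Lemma \ref{lem:Z}, $W$ is tight under $\PP_0$.

Suppose first that $c=\infty$. Lemma \ref{lem:Z} and Chebyshev's inequality give a constant $c_0>0$ with $\PP_L(Z>c_0L\Delta)\to1$. Tightness gives $\PP_0(Z>c_0L\Delta)\to0$. This proves the theorem in this case, including the claim about the test.

Now let $c<\infty$. For a constant $B$, let $\mathcal A_B$ be the set of regular instances with $|W|\le B$. By Lemma \ref{lem:Z},
\begin{equation}\label{eq:tight}
\min\{\PP_0(\mathcal A_B),\PP_L(\mathcal A_B)\}\ge1-C(1+c^2)/B^2-o(1).
\end{equation}
Put $A_l=1+Z-l\Delta$. On $\mathcal A_B$ we have $A_l=1+O(\sqrt\Delta)$ for $0\le l<L$. So all partial products of these factors are bounded, and uniformly on $\mathcal A_B$,
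\[
\prod_{l<L}A_l=\exp\big(LZ-L^2\Delta/2+O(L\Delta)\big)=\exp(cW-c^2/2)+o(1).
\]
Apply Lemma \ref{lem:step} to each term of the identity
\[
\PP_L-\PP_0\prod_{l<L}A_l=\sum_{l<L}(\PP_{l+1}-A_l\PP_l)\prod_{l<i<L}A_i .
\]
Since $L\sqrt\Delta$ is bounded, we obtain
\begin{equation}\label{eq:LAN}
\sum_{I\in\mathcal A_B}\big|\PP_L(I)-\exp(cW(I)-c^2/2)\,\PP_0(I)\big|=o(1).
\end{equation}

Let $W_\infty$ be a subsequential limit in distribution of $W$ under $\PP_0$. For any $t>0$, apply \eqref{eq:tight} and \eqref{eq:LAN} with $\lfloor t\Delta^{-1/2}\rfloor$ hidden solutions. Let $n\to\infty$, and then let $B\to\infty$ through continuity points of the law of $|W_\infty|$. This gives $\E\exp(tW_\infty)=\exp(t^2/2)$ for all $t>0$. The identity extends analytically to $\operatorname{Re}t>0$, and by continuity to the imaginary axis. Hence $W_\infty$ is standard normal.

It now follows from \eqref{eq:tight} and \eqref{eq:LAN} that
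\[
d_{\rm TV}(\PP_L,\PP_0)\to\tfrac12\,\E\big|\exp(cW_\infty-c^2/2)-1\big|=2\Phi(c/2)-1 .
\]
This completes the proof of Theorem \ref{thm:tv}.

The factor $\exp(cW-c^2/2)$ is bounded above and away from zero on $\mathcal A_B$. So \eqref{eq:tight} and \eqref{eq:LAN} show that $\PP_L$ and $\PP_0$ are mutually contiguous. That is, a sequence of $[0,1]$-valued functions of the instance has mean $o(1)$ under one law if and only if it does under the other. The success probability of an algorithm on a given instance is such a function. Together with Theorem \ref{thm:tv}, this proves Corollary \ref{cor:hard}.

For $l=0$ we have $\Lambda=N/\E[N]$. Thus \eqref{eq:goal} shows that $\Delta^{-1/2}(N/\E[N]-1)-W$ tends to $0$ in probability under $\PP_0$. By contiguity, the same holds under $\PP_L$. By \eqref{eq:tight} and \eqref{eq:LAN}, the limit law of $W$ under $\PP_L$ is normal with mean $c$ and variance $1$. This proves Corollary \ref{cor:clt}. \qed

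\section{Proofs of Theorems \ref{thm:arb} and \ref{thm:cond}}\label{sec:arb}

\subsection{Proof of Theorem \ref{thm:arb}}

\textbf{Part (i).} By \eqref{eq:ratio}, only an upper bound is needed. Put $b=\lfloor n^\lambda\rfloor$ and $\gamma=\alpha-\lambda>1/k$. For each variable $i$, choose a set $B_i\subseteq[d]$ of size $b$ containing $\{\sigma(i):\sigma\in H\}$. For a uniform $\omega$, let
\[
A=\{i:\omega(i)\in B_i\},\qquad s=|A|/n .
\]
Each variable lies in $A$ independently, with probability at most $n^{-\gamma}$. If $\omega_e\in H_e$ then $e\subseteq A$, so $Y\le s^k$ by \eqref{eq:Ybounds}. Proposition \ref{prop:tail} gives a constant $s_0>0$ such that the event $s\le s_0$ contributes at most $1+o(1)$ to \eqref{eq:ratio}.

Now condition on a set $A$ with $s>s_0$. The values $\omega(i)$, $i\in A$, are independent and uniform on the sets $B_i$. Let $z$ be the fraction of $k$-subsets $e$ of $A$ with $\omega_e\in H_e$. Then $Y\le s^kz$, and \eqref{eq:convex} gives
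\begin{equation}\label{eq:z}
(1+\beta Y)^m\le n^{\rho z^{1/k}|A|}.
\end{equation}

We control $z$ by Hoeffding's averaging argument for $U$-statistics \cite{hoeffding}. Let $\nu=\lfloor|A|/k\rfloor$. For a family of $\nu$ disjoint $k$-subsets of $A$, let $U$ count its members $e$ with $\omega_e\in H_e$. These events are independent, and each has probability at most $b^{1-k}$. So $\E[b^{(k-1)U}\mid A]\le2^\nu$. Since $\nu z$ is the average of $U$ over all such families, Jensen's inequality gives $\E[b^{(k-1)\nu z}\mid A]\le2^\nu$. As $b\ge n^\lambda/2$ and $\nu\ge|A|/k-1$, we conclude that
\begin{equation}\label{eq:hoeff}
\E\big[n^{\lambda(1-1/k)z|A|}\mid A\big]\le C^n .
\end{equation}

There is a constant $c>0$ such that for all $z\in[0,1]$,
\[
\rho z^{1/k}\le\rho\Big(1-\frac1k+\frac zk\Big)\le\gamma-c+\lambda\Big(1-\frac1k\Big)z .
\]
The first inequality holds by concavity. The second compares affine functions, so it is enough to check $z=0$ and $z=1$. There it follows from $\lambda<\alpha-(1-1/k)\rho$ and $\lambda<k(\alpha-\rho)$, respectively.

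By \eqref{eq:z} and \eqref{eq:hoeff}, we get $\E[(1+\beta Y)^m\mid A]\le C^nn^{(\gamma-c)|A|}$. Each set $A$ occurs with probability at most $n^{-\gamma|A|}$. So the event $s>s_0$ contributes at most $(2C)^nn^{-cs_0n}=o(1)$. All these bounds are uniform in $H$.

\medskip
\textbf{Part (ii).} Choose $\mu$ with $\alpha-\rho<\mu<\min\{\lambda/k,\alpha\}$, and now put $b=\lceil n^\mu\rceil$. Let $H$ consist of $\lceil2kb^k\ln(nb)\rceil$ independent uniform elements of $[b]^n$. The expected number of pairs $(e,y)$ with $y\in[b]^e\setminus H_e$ is at most $(nb)^k(nb)^{-2k}<1$. So for some choice of $H$ we have $H_e=[b]^e$ for every scope $e$.

For large $n$, this set has size at most $\min\{n^\lambda,qD\}$. Every element of $[b]^n$ is a solution of every instance generated from $H$. Hence $\E_H[N]/\E[N]\ge n^{(\mu-\alpha+\rho)n}\to\infty$.

Finally, the range of $r/r_c$ displayed in the theorem is exactly the range in which $\lambda^*=k(\alpha-\rho)=k\alpha(1-r/r_c)$. \qed

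\subsection{Proof of Theorem \ref{thm:cond}}

Given $\mathcal S_H$, the constraints remain independent and identically distributed. Given its scope, each relation has the same law as under the generator. The scope, however, has the law $\mu_H$ with weights proportional to
\[
\prod_{i=0}^{t_e-1}\frac{qD-i}{D-i}=(1+o(1))q^{t_e}.
\]
So \eqref{eq:ratio}, including the lower bound $1$, holds for $\E_0[N\mid\mathcal S_H]/\E[N]$ with $Y$ replaced by $\tilde Y=\sum_e\mu_H(e)Y_e$.

Suppose that $r<r_L$. Let $A$ be the set of variables at which $\omega$ agrees with some member of $H$, and let $s=|A|/n$. Since $1\le t_e\le L$, \eqref{eq:Ybounds} gives
\[
\beta\tilde Y\le\beta\,\mu_H(\{e:e\subseteq A\})\le(1+o(1))\frac{\beta qs^k}{qs^k+q^L(1-s^k)}=(1+o(1))\psi_L(s).
\]
Choose $\gamma$ with $\max\{1/k,\alpha r/r_L\}<\gamma<\alpha$. Then $r\ln(1+\psi_L(s))<\gamma s$ on $(0,1]$. Also $|A|$ is stochastically dominated by a binomial variable with success probability $L/d\le n^{-\gamma}$. Proposition \ref{prop:tail}, with $s_0=1$, shows that the ratio is at most $1+o(1)$, uniformly in $H$.

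Suppose that $r>r_L$. By continuity, there is $s\in(0,1)$ with $r\ln(1+\psi_L(s))>\alpha s$. Take $L$ assignments that coincide on a set $B$ of $\lfloor sn\rfloor$ variables and are pairwise different at every other variable. Then $t_e=1$ for $e\subseteq B$, and $t_e=L$ otherwise.

With probability at least $n^{-\alpha sn}$, a uniform $\omega$ agrees with these assignments on $B$. In that case $Y_e=1$ for $e\subseteq B$, and \eqref{eq:Ybounds} gives $\beta\tilde Y\ge\psi_L(s)-o(1)$. The ratio is therefore at least
\[
\exp\big\{\big(r\ln(1+\psi_L(s))-\alpha s-o(1)\big)n\ln n\big\},
\]
which tends to infinity. \qed

\section{Hiding many maximum independent sets in graphs}

Zhou \cite{zhou} proposed using binary forced instances to hide maximum independent sets, following the cryptographic use of cliques in \cite{jp}. Let $k=2$, so that \eqref{eq:hyp} reads $\alpha>1/2$, $p\le1/2$ and $r<r_c$. An instance defines a graph on $[n]\times[d]$ as follows:
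\begin{itemize}
\item the $d$ vertices belonging to each variable form a clique;
\item two vertices belonging to different variables are adjacent if some constraint forbids that pair of values.
\end{itemize}
No independent set has more than $n$ vertices, and those with exactly $n$ vertices are the solutions of the instance.

The graph is a function of the instance, so Theorem \ref{thm:tv} bounds the distance between the forced and unforced graphs. One can therefore hide
\[
L=o\left(\frac{d^{3/2}}{\sqrt{n+d}\,\ln n}\right)
\]
independently and uniformly chosen maximum independent sets while changing the law of the graph by $o(1)$ in total variation. Any algorithm then finds an independent set of size $n$ with the same probability in the two models, up to $o(1)$.

\section{Conclusions}

Under \eqref{eq:hyp}, hiding $L\le(1-p)d^k$ independent uniform solutions preserves the expected number of solutions exactly when $L\Delta\to0$. It preserves the instance distribution exactly when $L^2\Delta\to0$. For arbitrary hidden solutions and $r$ close to $r_c$, the largest number that always preserves the expectation is $n^{k\alpha(1-r/r_c)+o(1)}$.

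Three questions remain open here. The first is the optimal exponent for arbitrary hidden solutions at densities below the range in Theorem \ref{thm:arb}. The second is whether Theorems \ref{thm:exp} and \ref{thm:tv} extend to $1/(2k-1)<\alpha\le1/k$, where the second moment method still works \cite{lxz}. The third concerns search: for $L\gg\Delta^{-1/2}$ forced instances are easy to recognize, but we do not know whether they become easier to solve.

\end{document}
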